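# How Many Noise Features Can the Feature Weighted Mean Shift Algorithm Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Blurring Mean Shift (WBMS) was designed to find clusters that live in a few features out of many, but no theorem says how many irrelevant features it can withstand. We answer this question for two clusters, $n$ observations and $s$ informative features out of $p$. The answer is about $s^2n^2$, a factor $n$ beyond the spectral threshold. For tight clusters, a fixed bandwidth and a wide range of the entropy parameter, the whole run has a sharp transition at $4p\log p=(s-1)^2n^2$. Below it, every iterate from the second onward separates the clusters exactly. Above it, the labels explain a vanishing share of the variance of each of these iterates. When informative and irrelevant features have the same marginal law, a reduction from set disjointness shows that retuning cannot improve the exponent. In that setting, sparse and weighted $k$-means stop at about $s^2n$ features unless they run for polynomially many iterations.

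## 1 Introduction

Irrelevant features are a basic obstacle to clustering, since each one adds noise to every pairwise distance. Take a two-cluster Gaussian mixture with $s$ informative features of constant strength. Methods that make no use of sparsity break down when $p$ exceeds the spectral threshold, which is of order $s^2n$ (Jin et al., 2017; Ndaoud, 2022). One can go much further by screening marginal distributions when these are informative (Jin et al., 2017), or by examining all pairs of features (Deshpande and Montanari, 2016; Löffler et al., 2022).

A popular alternative is to learn feature weights while clustering, at a cost linear in $p$ (Huang et al., 2005; Witten and Tibshirani, 2010). Chakraborty, Paul and Das (2021) brought this idea to blurring mean shift. Their WBMS algorithm starts from standardized points $y_i^{(0)}=x_i\in\mathbb R^p$ and uniform weights. With the Gaussian kernel, it iterates

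$$y_i^{(t+1)}=\frac{\sum_j \exp\{-\|y_i^{(t)}-y_j^{(t)}\|_{w^{(t)}}^2/h\}\,y_j^{(t)}}{\sum_j \exp\{-\|y_i^{(t)}-y_j^{(t)}\|_{w^{(t)}}^2/h\}},\tag{1}$$

$$w_l^{(t)}=\frac{e^{-D_l^{(t)}/\lambda}}{\sum_k e^{-D_k^{(t)}/\lambda}},\qquad D_l^{(t)}=\frac1n\sum_i\big(x_{il}-y_{il}^{(t)}\big)^2.\tag{2}$$

Here $\|y\|_w^2=\sum_l w_ly_l^2$, $h$ is the bandwidth and $\lambda$ is the entropy parameter.

Their evidence that WBMS selects the right features is experimental. Their theory concerns convergence and its rate, as does the work of Cheng (1995), Carreira-Perpiñán (2006) and Yamasaki and Tanaka (2024) on the unweighted algorithm. We know of no earlier guarantee that WBMS finds informative features or clusters.

This paper determines how large $p$ can be. Our contributions are the following.

- In Section 2.4, we show that the first weight update ranks each feature by the sum of its squared correlations with all other features.
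- In Section 3.1, we find the sharp threshold at which the weight passes from the informative features to the noise.
- In Sections 3.2 and 3.3, we follow the entire run. We prove a sharp transition for tight clusters, and exact recovery for overlapping marginals when $s\gg\log n$ and $p\ll s^2n^2/\log^3n$.
- In Section 4, we prove unconditional lower bounds. They match the exponent for WBMS and separate it from centroid-based feature weighting.

Several ideas come from elsewhere. Our first step linearizes a kernel matrix in the spirit of El Karoui (2010), and $D_l^{(1)}$ is a relative of the Laplacian score of He et al. (2005). The use of multiparty disjointness goes back to Alon et al. (1999). Closest to Section 4 are Rashtchian et al. (2021), who derive query lower bounds for planted problems from communication complexity. Celentano et al. (2020) bound first order methods when $p\asymp n$.

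### A Motivating Example

Suppose that two features each split the observations into the same two tight groups, and that all other features are Gaussian noise. Each informative feature has one almost perfectly correlated partner, which adds $1$ to its sum of squared correlations. The noise makes this sum fluctuate by $\sqrt{2p}/n$, so the largest of the $p$ fluctuations is about $2\sqrt{p\log p}/n$. This suggests a transition at $p\sim n^2/(8\log n)$, far beyond the spectral threshold $p\asymp n$. Corollary 1 confirms it.

## 2 Weighted Blurring Mean Shift on a Sparse Mixture

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry. The centering matrix is $H=I-\mathbf 1\mathbf 1^\top/n$. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one.

The notation $U=\tilde O(V)$ means that, for some constant $C$, with high probability $|U|\le V\log^Cn$ for all values of the indices at once. We use standard concentration and Gaussian comparison inequalities, for which see Vershynin (2018).

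### 2.1 Motivation

For a Gaussian population, Chakraborty et al. (2021) find limiting weights that depend only on the feature variances. After standardization these variances all equal one. Any selection must therefore come from the early iterations, and we begin with the first.

### 2.2 Formulation

Let the labels $z_1,\dots,z_n$ be uniform signs, and let $S\subset\{1,\dots,p\}$ have size $s$. The raw data are

$$a_{il}=z_i(\theta+\xi_{il})\quad(l\in S),\qquad a_{il}\sim\mathcal N(0,1)\quad(l\notin S).$$

The labels, the $\xi_{il}$ and the noise entries are all independent. The $\xi_{il}$ are identically distributed and centered, with $\theta^2+\mathbb E\xi_{il}^2=1$. Their law may depend on $n$, provided that $\theta>0$ is bounded away from zero and their sub-Gaussian norm $\sigma$ is bounded. This includes symmetric Gaussian mixtures. We name two special cases.

- The model is *tight* if $\sigma\sqrt{\log n}\to0$.
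- The model is *camouflaged* if $a_{il}\sim\mathcal N(0,1)$ also for $l\in S$. An example is half-normal $\theta+\xi_{il}$, with $\theta=\sqrt{2/\pi}$. No single feature then looks different from noise.

WBMS receives the standardized matrix $X$, with columns $X_l=\sqrt n\,Ha_l/\|Ha_l\|$, where $a_l=(a_{il})_{i\le n}$. In Sections 2 and 3, $h>0$ and $\gamma\in(0,1)$ are fixed, and

$$2\le s\le n^{1-\gamma},\qquad sn^{1+\gamma}\le p\le sn^{3-\gamma},\qquad \lambda=\frac{s}{p\beta},\qquad \log n\ll\beta\le n^{\gamma/4}.\tag{3}$$

In particular $s^2\le p\le n^4$.

Each raw column has independent, centered, sub-Gaussian entries of variance one. Hence

$$x_{il}=a_{il}+\tilde O(n^{-1/2})=\tilde O(1).\tag{4}$$

If a vector $v$ and a matrix $Q$ are independent of $a_l$, then

$$v^\top X_l=\tilde O(\|v\|),\qquad X_l^\top QX_l=\tfrac n{n-1}\operatorname{tr}(HQ)+\tilde O(\|Q\|_F).\tag{5}$$

The first bound is Hoeffding's inequality. In the second, the error equals $n\,a_l^\top Q_0a_l/\|Ha_l\|^2$, where $Q_0=HQH-\frac{\operatorname{tr}(HQ)}{n-1}H$. This matrix has trace zero and $\|Q_0\|_F\le\|Q\|_F$, so the Hanson–Wright inequality applies. Both bounds survive a union over polynomially many choices.

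### 2.3 Detecting the Clusters

Let $Y^{(t)}$ have rows $y_i^{(t)}$ with mean $\bar y^{(t)}$. Put $Z_t=HY^{(t)}$ and $W_t=\operatorname{diag}(w^{(t)})$.

With a Gaussian kernel the cloud shrinks to a point, so we read the clusters at its current scale. We join two points when their Euclidean distance is less than half the diameter of the cloud, and take connected components. This is the rule of Chakraborty et al. (2021), with a relative tolerance in place of their absolute one. The change is needed: under (3), a fixed tolerance gives a single cluster for large $n$.

To express failure, we use the share of variance explained by the labels,

$$\mathrm{EV}_t=\frac{\|z^\top Z_t\|^2}{\|Hz\|^2\,\|Z_t\|_F^2}.$$

### 2.4 Implicit Correlation Screening

Let $r_{kl}=X_k^\top X_l/n$ and $R_l=\sum_{k\ne l}\big(r_{kl}^2-\frac1{n-1}\big)$.

**Theorem 1.** *There is a deterministic sequence $c_n\to4/h$ such that*

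$$w_l^{(1)}\propto\exp\{c_n\beta\hat R_l/s\},\qquad \hat R_l=R_l+\tilde O\Big(\frac{s+\sqrt p/n}{\sqrt n}\Big).$$

*Proof.* Put $\omega=\sqrt{n/p}+ns/p\le2n^{-\gamma/2}$ and

$$E=\frac1p\sum_k\Big(X_kX_k^\top-\frac n{n-1}H\Big),\qquad \Delta_{ij}=\frac{2E_{ij}-E_{ii}-E_{jj}}h,\qquad F_{ij}=e^{\Delta_{ij}}-1.$$

Fix $l$. Define $E',\Delta',F'$ in the same way, keeping only the terms with $k\notin S\cup\{l\}$. These matrices are independent of $a_l$. Both $E$ and $E'$ have trace zero and annihilate $\mathbf 1$.

The noise columns are uniform on the sphere of radius $\sqrt n$ in $\mathbf 1^\perp$. Bernstein's inequality gives $\|E'\|_{\max}=\tilde O(p^{-1/2})$, and (4) gives $\|E-E'\|_{\max}=\tilde O(s/p)$. As $s^2\le p$, the entries of $E$ and $F$ are $\tilde O(p^{-1/2})$. Taylor's formula also gives

$$\|F-F'\|_{\max}=\tilde O(s/p),\qquad \|F'-\Delta'\|_{\max}=\tilde O(1/p),$$

$$\|(F-\Delta)-(F'-\Delta')\|_{\max}=\tilde O(sp^{-3/2}).$$

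Apply (5) to the rows of $F'$, to the diagonal part of $E'$, and to $F'-\Delta'$. Bound the differences from the unprimed quantities using $\|X_l\|^2=n$ and $\|X_l\|_1\le n$. This yields

$$(FX_l)_i=\tilde O(\omega),\qquad \sum_ix_{il}^2E_{ii}=\tilde O(\omega),\qquad X_l^\top(F-\Delta)X_l=\tilde O\Big(\frac np+\frac{n^2s}{p^{3/2}}\Big).\tag{6}$$

For $i\ne j$ we have $\|x_i-x_j\|^2/p=\frac{2n}{n-1}-h\Delta_{ij}$. The first kernel matrix is therefore proportional to $\mathbf 1\mathbf 1^\top+bI+F$, where $b=e^{2n/((n-1)h)}-1$ tends to a positive constant. With $m=n+b$, its $i$-th row sum is $m-nE_{ii}/h+\tilde O(n/p)$. Since $\mathbf 1^\top X_l=0$,

$$m\,y_{il}^{(1)}=\big(bx_{il}+(FX_l)_i\big)\Big(1+\frac{n}{mh}E_{ii}+\tilde O(1/p)\Big).\tag{7}$$

Let $Y_l$ be the $l$-th column of $Y^{(1)}$. Combining (6), (7) and the identity $X_l^\top\Delta X_l=\frac2hX_l^\top EX_l$, we get

$$mX_l^\top Y_l=bn+\frac2hX_l^\top EX_l+\tilde O\Big(\omega+\frac{n\omega}{\sqrt p}\Big),\qquad m\|Y_l\|^2=\frac{b^2n}m+\tilde O(\omega).$$

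Now $X_l^\top EX_l=\frac{n^2}p\big(R_l+1-\frac1{n-1}\big)$, and

$$\omega+\frac{n\omega}{\sqrt p}=O\Big(\frac{n^2}p\cdot\frac{s+\sqrt p/n}{\sqrt n}\Big).$$

Substitute these into $nD_l^{(1)}=n-2X_l^\top Y_l+\|Y_l\|^2$. Up to a term that does not depend on $l$, we find that $D_l^{(1)}$ equals $-\frac{4n}{hmp}\hat R_l$, with $\hat R_l$ as stated. Take $c_n=4n/(hm)$. ∎

Thus one step of WBMS aggregates all $p^2$ feature correlations in $O(n^2p)$ operations. The differences among the $D_l^{(1)}$ are tiny, which explains the small value of $\lambda$ in (3).

## 3 Theoretical Properties and Recovery Guarantees

We first locate the weight after one step, and then show that this step decides the rest of the run.

### 3.1 Feature Selection Threshold

Define

$$\tau=\frac{n(s-1)\theta^4}{2\sqrt p\,\big(\sqrt{\log p}-\sqrt{(1-\theta^4)\log s}\big)},\qquad \kappa=\frac{2\sqrt{p\log p}}n.$$

We will use the following case of Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). Take $N$ independent copies of a centered vector in $\mathbb R^d$. Suppose that its coordinates have variances bounded below and sub-exponential norms bounded above. Then the normalized sum and the Gaussian vector with the same covariance give every hyperrectangle the same probability, up to an error $O((\log^7(dN)/N)^{1/6})$.

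**Theorem 2.** *With high probability the following hold.*

*(a) If $\liminf\tau>1$, then $\sum_{l\notin S}w_l^{(1)}\le1/n$.*

*(b) If $\limsup\tau<1$, then $\sum_{l\in S}w_l^{(1)}\le1/n$ and $\max_lw_l^{(1)}\ge n^{-\gamma/4}$.*

*Proof.* For distinct $k,l$, we have $r_{kl}=\theta^2+\tilde O(n^{-1/2})$ if both lie in $S$, and $r_{kl}=\tilde O(n^{-1/2})$ otherwise. Hence

$$R_l=(s-1)\theta^4\,\mathbb 1\{l\in S\}+N_l+\tilde O(s/\sqrt n),\qquad N_l=\sum_{k\notin S\cup\{l\}}\Big(r_{kl}^2-\frac1{n-1}\Big).\tag{8}$$

Given $X_l$, the summands of $N_l$ are independent and centered, with sub-exponential norm $O(1/n)$. For a noise index $k\notin\{l,l'\}$, the fourth moments of the sphere give

$$\operatorname{Cov}\big(r_{kl}^2,r_{kl'}^2\mid X_l,X_{l'}\big)=\frac{2}{n^2-1}\Big(r_{ll'}^2-\frac1{n-1}\Big).\tag{9}$$

By Bernstein's inequality, for each fixed $u>0$,

$$\mathbb P(|N_l|>u\kappa)\le p^{-u^2+o(1)}.\tag{10}$$

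In particular $\max_l|N_l|\le(1+o_P(1))\kappa$.

Let $J$ be either $S$ or a set of $\lceil p/\log p\rceil$ noise indices. Put $\varrho=\theta^4$ in the first case and $\varrho=0$ in the second. For $l\in J$, delete from $N_l$ the terms with $k\in J$. By Bernstein's inequality this changes it by $o_P(\kappa)$, uniformly in $l$.

Condition on the columns in $J$ and apply the quoted approximation. It replaces the remaining sums by $(1+o(1))\frac{\sqrt{2p}}nG_l$, where the $G_l$ are jointly Gaussian with unit variances. By (9), their pairwise correlations are $\varrho+o(1)$. The Sudakov–Fernique inequality, applied in both directions against multiples of independent Gaussians, gives

$$\mathbb E\max_{l\in J}G_l=\sqrt{2(1-\varrho)\log|J|}+o(\sqrt{\log p}).$$

The maximum has variance at most one. Together with (8), (10) and Theorem 1, this shows that

$$\max_{l\notin S}\hat R_l=\kappa+o_P(s+\kappa),$$

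$$\max_{l\in S}\hat R_l=(s-1)\theta^4+\frac2n\sqrt{p(1-\theta^4)\log s}+o_P(s+\kappa).$$

Put $\kappa'=(s-1)\theta^4/\tau$. Since $s^2\le p$, we have $\kappa'\asymp\kappa$ and $s+\kappa\asymp(1+\tau)\kappa$. The second maximum minus the first is $(\tau-1)\kappa'+o_P(s+\kappa)$. In either case of the theorem, the losing group therefore trails the leader by at least $cs$ for a constant $c>0$. Its total weight is at most $pe^{-c\,c_n\beta}\le1/n$.

For the last assertion, note that $s=O(\kappa)$ in case (b), and put $\delta=\gamma/60$. Noise features with $N_l\le(1-\delta)\kappa$ trail the leader by at least $\delta\kappa/2$, so their total weight tends to zero. By (10) and Markov's inequality, with high probability at most $p^{3\delta}\le n^{\gamma/5}$ noise features remain. One of them has weight at least $n^{-\gamma/4}$. ∎

### 3.2 Behavior of the Later Iterates

From the second step on, the weights are almost uniform again. The next theorem shows that the cloud nevertheless keeps the shape given to it by $M=XW_1X^\top$.

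**Theorem 3.** *There is a matrix $\tilde M$ with $\|\tilde M-M\|_{\max}=\tilde O(n^{-\gamma/2})$ such that, with high probability, for all $t\ge2$ we have $Z_t\ne0$ and*

$$\frac{Z_t}{\|Z_t\|}=\frac{\tilde M}{\|\tilde M\|}B_t+U_t,\qquad \|B_t\|\le2,\qquad\|U_t\|\le n^{-4}.$$

*Proof.* **Step 1: the first iterate.** By (6) and (7), $\frac mby_{il}^{(1)}=x_{il}+\tilde O(\omega)$. Hence

$$\bar y_l^{(1)}=\tilde O(\omega/n),\qquad \big\|\tfrac mbZ_1-X\big\|_{\max}=\tilde O(\omega).\tag{11}$$

The covariance bound for independent isotropic sub-Gaussian vectors (Vershynin, 2018, Theorem 4.6.1) shows that the noise columns contribute $O(\sqrt{n/p})$ to $\|E\|$ with high probability. The other columns contribute $O(ns/p)$. Thus $\|E\|=o(1)$.

By (7), $mY^{(1)}=\Lambda(bI+F)X$ for a diagonal $\Lambda$ with $\|\Lambda-I\|=\tilde O(p^{-1/2})$. Therefore

$$mZ_1-bX=\big[HFH+H(\Lambda-I)(bI+F)\big]X.$$

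The bracket has norm $o(1)$, because $H\Delta H=2E/h$, $\|F-\Delta\|=\tilde O(n/p)$ and $\|F\|=\tilde O(n/\sqrt p)$. It follows that, in operator norm,

$$Z_1Z_1^\top=(b/m)^2p\,(H+o(1)).\tag{12}$$

**Step 2: small clouds.** Let $\zeta_i$ be the rows of $Z_t$. Put $\rho_t=\|Z_t\|_{\max}$ and $\mu_t=\max_i\|\zeta_i\|_{w^{(t)}}\le\rho_t$, and suppose that $\rho_t\le1$. The averaging matrix in (1) is $P_{ij}=e^{g_{ij}}/\sum_ke^{g_{ik}}$, where

$$g_{ij}=\big(2\zeta_i^\top W_t\zeta_j-\zeta_j^\top W_t\zeta_j\big)/h=O(\mu_t^2).$$

Hence $nP_{ij}=1+g_{ij}-\frac1n\sum_kg_{ik}+O(\mu_t^4)$. Using $\sum_j\zeta_j=0$ and $Z_{t+1}=HPHZ_t$, we obtain

$$y_{il}^{(t+1)}=\bar y_l^{(t)}+O(\rho_t^3),\qquad Z_{t+1}=\frac2{hn}\big(Z_tW_tZ_t^\top+\mathcal E_t\big)Z_t.\tag{13}$$

Here $\mathcal E_t=H\mathcal E_tH$ and $\|\mathcal E_t\|_{\max}=O(\mu_t^4)$, and the constants depend only on $h$.

By (11), $\rho_1=\tilde O(1/n)$. So (13) holds for all $t\ge1$, with $\rho_2=\tilde O(n^{-3})$ and $\rho_{t+1}=O(\rho_t^3)$. This is the familiar cubic contraction.

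Set $\tilde M=(m/b)^2(Z_1W_1Z_1^\top+\mathcal E_1)$. The entrywise bound on $\tilde M-M$ follows from (4) and (11). Also $\tilde M\ne0$, since $\operatorname{tr}M=n$. As $\tilde M=\tilde MH$, (12) gives $\|\tilde MZ_1\|=(1+o(1))\|\tilde M\|\|Z_1\|$. Consequently

$$\frac{Z_2}{\|Z_2\|}=\frac{\tilde M}{\|\tilde M\|}B_2,\qquad\|B_2\|=1+o(1),\qquad \|Z_2\|\asymp n^{-4}\sqrt p\,\|\tilde M\|.\tag{14}$$

**Step 3: the later weights.** The convex hulls of the clouds are nested and $\rho_t\to0$. All points therefore converge to one limit $y^\infty$, with $|y_{il}^{(t)}-y_l^\infty|\le2\rho_t$. By (11) and (13), $y_l^\infty=\tilde O(\omega/n+n^{-3})$. Thus, for $t\ge2$,

$$D_l^{(t)}=1+(y_l^\infty)^2+O(\rho_t).$$

By (3), $(y_l^\infty)^2/\lambda=\tilde O(\beta/n)$ and $\lambda\ge n^{-3+3\gamma/4}$. In particular $\sum_{t\ge2}\rho_t/\lambda=o(1)$. It follows that $W_t=W_\infty(I+\Gamma_t)$ for diagonal matrices satisfying $\|pW_\infty-I\|=o(1)$ and $\|\Gamma_t\|=O(\rho_t/\lambda)$.

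**Step 4: iteration.** Put $V_t=Z_tW_\infty^{1/2}/\|Z_tW_\infty^{1/2}\|$. Since $\mu_t^2\le2\|Z_tW_\infty^{1/2}\|^2$, equation (13) shows that $Z_{t+1}W_\infty^{1/2}$ is a positive multiple of

$$V_t(I+\Gamma_t)V_t^\top V_t+O(n\rho_t^2),$$

where the error is in operator norm. As $\|V_tV_t^\top V_t\|=1$, this matrix has norm $1+O(\rho_t/\lambda+n\rho_t^2)$. In particular it is nonzero, and

$$V_{t+1}=V_tQ_t+O(n\rho_t^2),\qquad\|Q_t\|\le1+O(\rho_t/\lambda+n\rho_t^2).$$

Products of consecutive $Q_t$ have norm at most $1+o(1)$, and $\sum_{t\ge2}n\rho_t^2=\tilde O(n^{-5})$. Hence $V_t=V_2Q_2\cdots Q_{t-1}+\tilde O(n^{-5})$, uniformly in $t$. Finally, $V_t$ and $Z_t/\|Z_t\|$ are obtained from each other by right multiplication with matrices of norm $1+o(1)$. Now use (14). ∎

### 3.3 Recovery Threshold

**Theorem 4.** *(a) Suppose that one of the following holds:*

1. *the model is tight and $\liminf\tau>1$;*
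2. *$s\gg\log n$ and $\beta\sqrt{p\log n}\ll sn$.*

*Then with high probability there are nonzero vectors $v_t$ such that*

$$\sup_{t\ge2}\ \max_i\ \frac{\|y_i^{(t)}-\bar y^{(t)}-z_iv_t\|}{\|v_t\|}=o(1).$$

*In particular, the rule of Section 2.3 returns exactly the two true clusters at every $t\ge2$.*

*(b) If $\limsup\tau<1$, then $\sup_{t\ge2}\mathrm{EV}_t\to0$ in probability.*

*Proof.* (a) Condition 2 says that $\beta\kappa\ll s$, so it implies $\tau\to\infty$. Under either condition, Theorem 2(a) and (4) give, uniformly in $i,j$,

$$M_{ij}=z_iz_j\sum_{l\in S}w_l^{(1)}(\theta+\xi_{il})(\theta+\xi_{jl})+o(1).$$

Under condition 1, $\max_{i,l}|\xi_{il}|=o(1)$, and the sum is $\theta^2+o(1)$.

Under condition 2, (8) and (10) show that the exponents in Theorem 1 vary over $S$ by $O(\beta\kappa/s)+\tilde O(\beta/\sqrt n)=o(1)$. Thus $w_l^{(1)}=(1+o(1))/s$ uniformly on $S$. With weights exactly $1/s$, Bernstein's inequality and $s\gg\log n$ show that the sum is $\theta^2+o(1)$ for all $i\ne j$, and $1+o(1)$ for all $i=j$. By the Cauchy–Schwarz inequality, restoring the true weights changes it by $o(1)$.

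In both cases, every row of $\tilde M-\theta^2zz^\top$ has norm $o(\sqrt n)$. Hence $\|\tilde M\|=(1+o(1))\theta^2n$. Theorem 3 now gives

$$Z_t/\|Z_t\|=zu_t^\top+\mathcal R_t,\qquad u_t=\theta^2B_t^\top z/\|\tilde M\|,$$

where every row of $\mathcal R_t$ has norm $o(n^{-1/2})$, uniformly in $t$. Then $\|\mathcal R_t\|=o(1)$. The left side has norm one, so $\sqrt n\|u_t\|=1+o(1)$. Take $v_t=\|Z_t\|u_t$.

(b) By Theorem 2(b), $\|M\|\ge n\max_lw_l^{(1)}\ge n^{1-\gamma/4}$. By the same theorem, and (5) applied to the noise columns,

$$\|z^\top M\|\le\sqrt n\sum_lw_l^{(1)}|z^\top X_l|=\tilde O(n).$$

Also $\|\tilde M-M\|=\tilde O(n^{1-\gamma/2})$. Theorem 3 therefore gives $\|z^\top Z_t\|/(\sqrt n\|Z_t\|)=\tilde O(n^{-\gamma/4})$ for all $t\ge2$. It remains to note that $\|Z_t\|_F\ge\|Z_t\|$ and $\|Hz\|^2=(1+o_P(1))n$. ∎

A value of $\beta$ satisfying both (3) and condition 2 exists whenever $p\ll s^2n^2/\log^3n$. In a tight model $\theta\to1$, and the two parts of the theorem meet.

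**Corollary 1.** *Consider a tight model satisfying (3), and fix $\varepsilon>0$.*

- *If $4p\log p\le(1-\varepsilon)(s-1)^2n^2$, then with high probability WBMS recovers the clusters exactly at every $t\ge2$.*
- *If $4p\log p\ge(1+\varepsilon)(s-1)^2n^2$, then $\sup_{t\ge2}\mathrm{EV}_t\to0$ in probability.*

*Proof.* Here $\tau\sim n(s-1)/(2\sqrt{p\log p})$. Apply Theorem 4. ∎

## 4 Lower Bounds and Comparison with Peer Algorithms

We now ask whether another choice of $h$ and $\lambda$, or a centroid-based method, could do better. In this section we drop (3). The model is camouflaged and $2\le s\le p/2$.

### 4.1 Algorithms That Sum over Features

Call a randomized algorithm *feature-additive* if it sees the data only through queries of the following kind. It chooses an integer $\ell$ and a function $g:\mathbb R^n\to\{0,\dots,2^\ell-1\}$. It then learns $\sum_lg(X_l)$ and is charged $\ell+\lceil\log_2p\rceil$. Queries may be adaptive, and computation is free. Its *budget* is a bound on the total charge.

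We use the following theorem of Gronemeier (2009) and Jayram (2009). Suppose that $s$ players hold subsets of an $N$-element set. They are promised that the subsets are either pairwise disjoint, or have one common element and are otherwise disjoint. Any randomized protocol that decides which case holds, with error at most $1/3$, writes $\Omega(N/s)$ bits on a shared blackboard in the worst case.

**Theorem 5.** *Let a feature-additive algorithm with budget $\mathcal B\ge\log_2p$ output $\hat z\in\{\pm1\}^n$. For every $\alpha\in(0,1)$,*

$$\mathbb P\big(|\hat z^\top z|\ge\alpha n\big)\le\frac{Cs^2(\mathcal B+\alpha^{-2})}p+p^2e^{-\alpha^4n/8},$$

*where $C$ is an absolute constant.*

*Proof.* Put $N=p-s+1$, and let the players hold $I_1,\dots,I_s\subset\{1,\dots,N\}$ as above. Using shared randomness, they draw an independent uniform label vector $z^u\in\{\pm1\}^n$ for each $u\le N$. For each $u\in I_j$, player $j$ privately generates one standardized informative column with labels $z^u$. The players announce the sizes of their sets, and the first player adds noise columns to bring the total to $p$.

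Suppose that the sets share the element $u^*$. Every other label vector is used at most once. By camouflage, the columns generated from those vectors are independent noise columns. Up to their order, the $p$ columns thus follow our model with $z=z^{u^*}$.

The players run the algorithm together, answering each query by writing their partial sums. This takes at most $s\mathcal B$ bits. They all form the list

$$\mathcal L=\{u:|\hat z^\top z^u|\ge\alpha n\}.$$

If $|\mathcal L|\le2/\alpha^2$, each player announces which listed elements lie in their set. They declare an intersection only if they find one. Hence they never err on disjoint sets.

By Hoeffding's inequality, outside an event of probability $p^2e^{-\alpha^4n/8}$, all distinct $u,u'$ satisfy $|(z^u)^\top z^{u'}|\le\alpha^2n/2$. Assume this, and sum the unit vectors $\pm z^u/\sqrt n$ over $u\in\mathcal L$, with signs chosen to agree with $\hat z$. Comparing the length of this sum with its component along $\hat z$ gives

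$$\alpha^2|\mathcal L|^2\le|\mathcal L|+\alpha^2|\mathcal L|^2/2.$$

Thus $|\mathcal L|\le2/\alpha^2$.

An intersection is therefore found with probability at least

$$q=\mathbb P(|\hat z^\top z|\ge\alpha n)-p^2e^{-\alpha^4n/8}.$$

If $q>0$, then $\lceil2/q\rceil$ independent repetitions solve disjointness with error at most $e^{-2}$. They use $O(s(\mathcal B+\alpha^{-2})/q)$ bits. Comparing with $\Omega(p/s)$ proves the claim. ∎

### 4.2 Effect of Retuning WBMS

In the next theorem WBMS runs in exact arithmetic. Only its output is read with finite precision.

**Theorem 6.** *Let $L\ge\log(np)$, $T\ge1$ and $h,\lambda\ge e^{-L}$. Suppose that the numbers $\|y_i^{(t)}-y_j^{(t)}\|^2$, for $t\le T$, are read with independent errors uniform on $[-e^{-L},e^{-L}]$. Then every estimator $\hat z$ based on these readings satisfies the bound of Theorem 5 with $\mathcal B=O(n^2T^2L)$.*

*Proof.* We simulate the run by a feature-additive algorithm. For a row-stochastic matrix $A$, let $D_l(A)=\|X_l-AX_l\|^2/n$, and let $w(A)$ be the corresponding weights in (2). Put

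$$d_{ij}(A)=\sum_lw_l(A)\big((AX_l)_i-(AX_l)_j\big)^2.$$

Let $P(A)$ be the matrix $(e^{-d_{ij}(A)/h})$ with its rows normalized. Then $Y^{(t)}=A_tX$, where $A_0=I$ and $A_{t+1}=P(A_t)A_t$.

Measure matrices by their largest absolute row sum, and suppose that $A$ changes by $\delta$. Since $\|X_l\|_\infty\le\sqrt n$, each $D_l$ changes by at most $4n\delta$. The softmax map is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. So $w$ changes by at most $8n\delta/\lambda$ in $\ell_1$, and each $d_{ij}$ changes by at most $8n\delta+32n^2\delta/\lambda$. Hence $A\mapsto P(A)A$ is $e^{O(L)}$-Lipschitz.

Given $A$, we compute all $d_{ij}(A)$ to accuracy $\eta$ as follows. Bisection on $[0,4n]$, using $O(L)$ counting queries, finds $D_*$ with

$$D_*\le\min_lD_l(A)\le D_*+\lambda.$$

The numbers $e^{-(D_l(A)-D_*)/\lambda}$ lie in $(0,1]$ and sum to at least $1/e$. Thus $d_{ij}(A)$ is a ratio of two sums over features, with summands in $[0,4n]$ and denominator at least $1/e$. It suffices to round each summand to $O(\log(np/\eta))$ bits.

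Using these approximations at each step produces row-stochastic matrices within $e^{O(TL)}\eta$ of $A_t$, for all $t\le T$. The squared Euclidean distances are also sums over features. Further queries give them to accuracy $e^{O(TL)}\eta$.

Take $\eta=e^{-C'TL}$ with $C'$ large, and add the uniform errors. The simulated and true readings are then within $1/p$ in total variation. This term is absorbed into the bound of Theorem 5. The budget is $O(n^2T^2L+TL\log p)$. We may assume $\log p\le n$, since otherwise the bound is trivial. ∎

The theorem covers every rule for stopping by time $T$ and extracting clusters from the readings. With $T$ and $L$ polylogarithmic, it matches Theorem 4 up to logarithmic factors. Indeed, in Theorem 4(a) we have $\|Z_2\|\asymp n^{-3}\sqrt p$ by (14), so recovery needs only $T=2$ and $L=O(\log n)$.

### 4.3 Comparison with Centroid-Based Methods

Consider one iteration of $k$-means, weighted $k$-means (Huang et al., 2005) or sparse $k$-means (Witten and Tibshirani, 2010). Given the current partition, the $l$-th centroid coordinates depend only on $X_l$. The same is true of the $l$-th weight, apart from a normalization and a threshold, both of which are found from sums over features. The next partition is determined by $nk$ weighted distances, each a sum over features.

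Likewise, one step of power iteration needs $n$ such sums, with or without marginal screening. We call these methods *peers* when they use $n^{o(1)}$ centroids and round each summand to $n^{o(1)}$ bits. A peer is feature-additive, with budget $n^{1+o(1)}$ per iteration when $p$ is polynomial in $n$.

**Corollary 2.** *Consider a camouflaged model with $\log n\ll s\le n^{1-\gamma}$ and $p=\lfloor s^2n^\nu\rfloor$, where $\gamma>0$ and $\nu$ are fixed.*

*(a) If $1<\nu<2$, then WBMS with any fixed $h$ and $\lambda=s/(p\log^2n)$ recovers the clusters exactly in two iterations, with high probability. Fix $\varepsilon>0$. Any peer using at most $n^{\nu-1-\varepsilon}$ iterations, restarts included, has $\hat z^\top z/n\to0$ in probability.*

*(b) If $\nu>2$, then every estimator of Theorem 6 with $T,L=n^{o(1)}$ has $\hat z^\top z/n\to0$ in probability.*

*Proof.* For (a), decrease $\gamma$ so that (3) holds, and apply Theorem 4(a) with $\beta=\log^2n$. The peer has budget $n^{\nu-\varepsilon+o(1)}=o(p/s^2)$, so Theorem 5 applies. Part (b) follows from Theorem 6. ∎

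## 5 Discussions

WBMS tolerates about $s^2n^2$ features, and the reason is the size of the summary that it forms. An iteration of a centroid method compresses the features into about $n$ sums. An iteration of mean shift compresses them into about $n^2$ sums, at a correspondingly higher cost. Theorem 5 allows about $s^2$ features per bit of summary, and the weight update (2) attains this limit up to logarithms. Methods that compare all pairs of features are not bound by it.

The results have limits. The sharp constant is proved for a fixed bandwidth and for $\lambda$ in the range (3), with clusters read at a relative tolerance. The lower bound over general tunings assumes camouflage and loses a factor $T^2L$, so we do not claim it for ordinary Gaussian mixtures or for arbitrarily long runs. We also treat only two symmetric clusters whose informative features have equal strength.
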